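# The Exact Recovery Threshold of Semidefinite Relaxation for Gaussian Unit-Modulus Least Squares, and a First-Order Method That Beats It

Claude

*Autonomous unpublished manuscript*

***Abstract*—Semidefinite relaxation (SDR) is the usual accuracy benchmark for unit-modulus least squares (ULS). Tranter, Sidiropoulos, Fu and Swami observed that gradient projection (GP) can be more accurate than SDR as well as faster. This paper proves a separation of that kind in their i.i.d. complex Gaussian model, with $N$ unknowns, $M$ measurements and $M/N\to\delta$. For noiseless data, SDR has a sharp threshold $\delta_\star=0.724\ldots$, given by a scalar variational formula. With probability tending to one, the signal gives the only solution of SDR above the threshold, while SDR has a solution of rank $N-M+1$ below it. In contrast, a variant of GP, with a clipped projection and a memory term in its first iterations, converges linearly to the signal from noiseless data for every $\delta\ge 2/3$. With Gaussian noise, its first stage attains the Cramér–Rao bound in the high signal-to-noise limit, taken after the limits of many variables and many iterations.**

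***Index Terms*—Unit-modulus least squares, semidefinite relaxation, gradient projection, phase transition, Cramér–Rao bound.**

## I. Introduction

Unit-modulus least squares (ULS) fits a linear model whose unknowns lie on the unit circle. It appears in phase-only beamforming, radar code design and phase retrieval. Semidefinite relaxation (SDR) [2] turns it into a convex problem with about $N^2$ variables. Tranter *et al.* [1] proposed gradient projection (GP) as a cheap alternative and proved that its iterates approach the set of stationary points.

Their experiments suggested more than that. On Gaussian instances, GP stayed close to the Cramér–Rao bound (CRB) and was more accurate than their SDR baseline. That baseline combined an approximate solver with randomized rounding, so the experiments leave a basic question open: is the relaxation itself weaker than a first-order method? Answering it requires knowing where SDR fails. This means excluding every dual certificate, including those tailored to the measurement matrix.

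**Contributions:** We work in the Gaussian model of [1], with $M/N\to\delta$.

- We determine the exact threshold $\delta_\star$ for noiseless recovery by SDR, and show that $0.7243<\delta_\star<0.725$ (Theorem 1).
- We show that a modified GP recovers the signal from noiseless data whenever $\delta\ge2/3$, using $\mathcal O(MN\log(1/\epsilon))$ operations for relative error $\epsilon$. Its first stage attains the CRB in the high signal-to-noise ratio (SNR) limit (Theorem 2).

Thus, for $2/3\le\delta<\delta_\star$, SDR does not identify the signal even when solved exactly, and a first-order method does. Theorem 1 is the main result. Theorem 2 adapts known message-passing techniques to complete the separation.

**Notation:** $G$ is a standard real Gaussian variable and $Z\sim\mathcal{CN}(0,1)$. We write $x_+=\max(x,0)$ and $\boldsymbol\Lambda=\mathrm{Diag}(\boldsymbol\lambda)$. For Hermitian $\mathbf Y$, $\mathrm{tr}\,\mathbf Y_-$ is the sum of the absolute values of its negative eigenvalues. Scalar functions act entrywise on vectors. Unmarked norms are Euclidean or operator norms, and $W_2$ is the quadratic Wasserstein distance. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

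## II. Motivation, Problem Statement and Prior Art

### A. Motivation and Problem Formulation

Let $\mathbf w_o\in\mathbb C^N$ be a fixed vector with unit-modulus entries, and let

$$\mathbf y=\mathbf A\mathbf w_o+\mathbf n .\tag{1}$$

The entries of $\mathbf A\in\mathbb C^{M\times N}$ are i.i.d. $\mathcal{CN}(0,1/M)$, and $\mathbf n\sim\mathcal{CN}(\mathbf 0,\sigma^2\mathbf I)$ is independent of $\mathbf A$. Up to scaling, this is the model of [1, Sec. IV]. It describes $M$ receive antennas observing $N$ constant-envelope transmitters through Rayleigh fading. Throughout, $M/N\to\delta\in(0,\infty)$.

ULS minimizes $\|\mathbf y-\mathbf A\mathbf w\|^2$ subject to $|w_i|=1$. With $\mathbf R=[\mathbf A,-\mathbf y]^H[\mathbf A,-\mathbf y]$, its relaxation is

$$\min_{\mathbf W\succeq\mathbf 0}\ \mathrm{tr}(\mathbf R\mathbf W)\quad\text{subject to}\quad W_{ii}=1,\ \ i=1,\dots,N+1.\tag{2}$$

When $\sigma=0$, the rank-one matrix $\mathbf W_o$ generated by $(\mathbf w_o,1)$ has cost zero. We call SDR *exact* if $\mathbf W_o$ is its only solution. No method can identify $\mathbf w_o$ when $\delta<1/2$, since there are fewer real equations than phases. Linear algebra suffices when $M\ge N$. The question concerns the range in between.

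### B. Prior Art: Relaxations and First-Order Methods

SDR is known to be tight for phase synchronization under bounds on the noise [3], [4]. It has probabilistic approximation guarantees for binary least squares [5], and it solves phase retrieval from a sufficiently large linear number of measurements [6]. These are sufficient conditions for related problems. Exact asymptotics for synchronization were predicted in [7] by nonrigorous methods. For GP on ULS, Vu, Raich and Fu [8] established local linear convergence.

Sharp thresholds are well understood when a random subspace meets a fixed cone [9]–[11]. For (2), a certificate with positive entries gives exactness for $\delta>3/4$ by Wendel's theorem [12], in the spirit of the analysis of PhaseMax [13]. This theory does not directly give the threshold of (2), because the relevant cone and subspace both depend on $\mathbf A$. We know of no earlier determination of that threshold.

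Our proof borrows two ideas from work on spin glasses. Spectral statistics concentrate fast enough to survive exponentially large union bounds, as exploited by Subag [14]. A random matrix can also be studied at an optimizer through the Kac–Rice formula, as in Celentano, Fan and Mei [15].

The memory term in our algorithm is that of approximate message passing [16], [17], and we analyze it by the conditioning method of [18], [19]. The second stage is GP with a negative square penalty, a device used in [20].

## III. Main Results

### A. The Threshold of Semidefinite Relaxation

Multiplying the columns of $\mathbf A$ by fixed phases preserves its distribution, so all proofs take $\mathbf w_o=\mathbf 1$. Define

$$\mathcal V=\ker\mathbf A,\qquad \mathcal L=\{\boldsymbol\lambda\in\mathbb R^N:\boldsymbol\lambda^T\mathbf d=0\ \text{for all }\mathbf d\in\mathcal V\}.$$

**Lemma 1:** Let $\sigma=0$ and $\mathbf w_o=\mathbf 1$.

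a) If $\boldsymbol\Lambda$ is positive definite on $\mathcal V$ for some $\boldsymbol\lambda\in\mathcal L$, then SDR is exact.

b) If no nonzero $\boldsymbol\lambda\in\mathcal L$ makes $\boldsymbol\Lambda$ positive semidefinite on $\mathcal V$, then (2) has a solution of rank $1+\dim\mathcal V$.

The proof is in Appendix A. To describe the threshold, consider for $0<\delta<1$ the following cone of square-integrable functions of $G$:

$$\mathcal C_\delta=\big\{S\ge0:\ (\mathbb E\sqrt S)^2\ge\delta\,\mathbb ES\big\}.$$

It is closed and convex, because $(\mathbb E\sqrt S)^2$ is continuous, concave and homogeneous of degree one. Put

$$\Delta(\delta)=1-\min_{S\in\mathcal C_\delta}\mathbb E(G-S)^2 .$$

This is the squared norm of the projection of $G$ onto $\mathcal C_\delta$.

**Lemma 2:** The equation

$$\Delta(\delta_\star)=2\delta_\star-1\tag{3}$$

has a unique solution in $(0,1)$, and $0.7243<\delta_\star<0.725$. Let $S_\star$ be the projection of $G$ onto $\mathcal C_{\delta_\star}$.

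a) There are $\alpha,\beta>0$ such that $S_\star=\alpha v^2$, where $v>0$ solves $G=\alpha v^2+\beta(1-1/v)$. Moreover, $\mathbb Ev=\delta_\star$.

b) $\mathbb ES_\star^{5/2}<\mathbb ES_\star^{1/2}$.

The proof is in Appendix B. It uses three explicit sums of thirty terms, with a proved quadrature error bound.

**Theorem 1:** Consider (1) with $\sigma=0$ and $M/N\to\delta$.

a) (Exactness) If $\delta>\delta_\star$, then w.h.p. $\mathbf W_o$ is the only solution of (2).

b) (Failure) If $\delta<\delta_\star$, then w.h.p. (2) has a solution of rank $N-M+1$.

The proof is in Appendices C and D. The rank in b) is the largest that a zero-cost matrix can have, and it is shared by every point in the relative interior of the solution set.

Equation (3) has a geometric meaning. Positivity on $\mathcal V$ forces $\boldsymbol\lambda$ to lie near the dual of a discrete version of $\mathcal C_\delta$, however $\boldsymbol\lambda$ depends on $\mathbf A$. That dual cone has statistical dimension about $(1-\Delta)N$, while $\mathcal L$ has codimension about $2(1-\delta)N$. The two are equal at $\delta_\star$.

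Exactness needs one more step, since a certificate chosen using $\mathbf A$ could have an isolated negative eigenvalue on $\mathcal V$. Lemma 2b) rules this out.

### B. Gradient Projection Below the Threshold

For $0<\rho<1$, define the clipped projection

$$P_\rho(\zeta)=\zeta/\max(|\zeta|,\rho).$$

It is the projection onto the unit circle when $|\zeta|\ge\rho$. Its Wirtinger derivative $\partial P_\rho$ equals $1/(2|\zeta|)$ for $|\zeta|>\rho$, and we set it to $1/\rho$ otherwise.

**Algorithm 1** Two-stage gradient projection, with parameters $T,\mu,\rho$

1. Set $\mathbf w^{(0)}=\mathbf 0$ and $\mathbf e^{(0)}=\mathbf y$.
2. (Stage 1) For $r=0,\dots,T-1$:
   - $\boldsymbol\zeta^{(r)}=\mathbf w^{(r)}+\mathbf A^H\mathbf e^{(r)}$
   - $\mathbf w^{(r+1)}=P_{1/20}(\boldsymbol\zeta^{(r)})$
   - $b_r=M^{-1}\sum_i\partial P_{1/20}(\zeta_i^{(r)})$
   - $\mathbf e^{(r+1)}=\mathbf y-\mathbf A\mathbf w^{(r+1)}+b_r\mathbf e^{(r)}$
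3. (Stage 2) For $r\ge T$:
   - $\mathbf w^{(r+1)}=P_\rho\big(\mathbf w^{(r)}+\mu\mathbf A^H(\mathbf y-\mathbf A\mathbf w^{(r)})\big)$

As in [1], each iteration costs two matrix-vector products.

**Theorem 2:** Consider (1) with $M/N\to\delta\ge2/3$.

a) (Exact Recovery) Let $\sigma=0$. There are parameters $T,\mu,\rho$ and a constant $c\in(0,1)$, depending only on $\delta$, such that w.h.p.

$$\|\mathbf w^{(r)}-\mathbf w_o\|^2\le N(1-c)^{r-T}\quad\text{for all }r\ge T.$$

b) (High-SNR Efficiency) Let $\sigma>0$. For each fixed $r\ge1$, the mean squared phase error after $r$ iterations of Stage 1 converges in probability to a number $\epsilon_r(\sigma)$. Both $\liminf_r\epsilon_r(\sigma)$ and $\limsup_r\epsilon_r(\sigma)$ equal

$$(1+o(1))\,\frac{\sigma^2\delta}{2\delta-1}\qquad\text{as }\sigma\to0.\tag{4}$$

The proof is in Appendix E.

*Remark 1:* For $\mathbf w_o=\mathbf 1$, the CRB in [1] is $\frac{\sigma^2}{2}[\mathrm{Re}(\mathbf A^H\mathbf A)]^{-1}$. By the inverse Wishart formula, its diagonal entries have mean $\sigma^2M/(2M-N-1)$. This tends to the leading term of (4).

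*Remark 2:* Theorem 1 concerns the solution set of (2) without noise. It does not exclude recovery by rounding followed by local refinement. Theorem 2 concerns Algorithm 1 above, and we do not prove it for the unmodified GP of [1].

## IV. Conclusion

For noiseless Gaussian ULS, SDR is exact when the number of measurements per unknown exceeds $\delta_\star=0.724\ldots$, and it is not exact below that ratio. A GP-type method succeeds from the ratio $2/3$ onward. The weakness of SDR in this range therefore belongs to the relaxation itself, and a more accurate solver cannot remove it. The threshold of unmodified GP and the error of SDR at finite SNR are not determined here.

## Appendix A: Proof of Lemma 1

A feasible $\mathbf W$ is optimal exactly when its range lies in

$$\ker[\mathbf A,-\mathbf y]=\{(t\mathbf 1-\mathbf d,\,t):t\in\mathbb C,\ \mathbf d\in\mathcal V\}.$$

In the coordinates $(t,\mathbf d)$, such a matrix has blocks $1,\mathbf m^H,\mathbf m,\mathbf X$. Solutions of (2) thus correspond to pairs satisfying

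$$\mathbf m\in\mathcal V,\quad \mathrm{range}\,\mathbf X\subseteq\mathcal V,\quad\mathbf X\succeq\mathbf m\mathbf m^H,\quad\mathrm{diag}\,\mathbf X=2\,\mathrm{Re}\,\mathbf m .$$

The rank of $\mathbf W$ is $1+\mathrm{rank}(\mathbf X-\mathbf m\mathbf m^H)$, and $\mathbf W_o$ corresponds to $(\mathbf 0,\mathbf 0)$.

In case a), $\mathrm{tr}(\boldsymbol\Lambda\mathbf X)=2\,\mathrm{Re}\,\boldsymbol\lambda^T\mathbf m=0$. This forces $\mathbf X=\mathbf 0$ and then $\mathbf m=\mathbf 0$.

In case b), consider the convex cone of diagonals of matrices $\mathbf X\succeq\mathbf 0$ with range equal to $\mathcal V$. If it missed $\mathrm{Re}\,\mathcal V=\mathcal L^\perp$, a separating hyperplane would give a nonzero $\boldsymbol\lambda\in\mathcal L$ with $\boldsymbol\Lambda\succeq\mathbf 0$ on $\mathcal V$. Hence some such $\mathbf X$ has diagonal $2\,\mathrm{Re}\,\mathbf m$ with $\mathbf m\in\mathcal V$. For small $\epsilon>0$, the pair $(\epsilon\mathbf m,\epsilon\mathbf X)$ gives the stated rank. ∎

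## Appendix B: Proof of Lemma 2

*Existence.* The function $\Delta$ is nonincreasing. If $\delta'<\delta<1$ and $S\in\mathcal C_{\delta'}$, then superadditivity of $(\mathbb E\sqrt S)^2$ gives

$$S+\frac{\delta-\delta'}{1-\delta}\,\mathbb ES\in\mathcal C_\delta.$$

Hence $\Delta$ is continuous. Also $\Delta>0$, since $G_+$ plus a large constant lies in the cone, and $\Delta\le\mathbb EG_+^2=1/2$. So (3) has a unique root, which lies in $(1/2,3/4]$.

*Part a).* The constant $1$ is strictly feasible. Thus, for some $\eta\ge0$, $S_\star$ minimizes

$$\tfrac12\mathbb E(S-G)^2+\eta\big(\delta_\star\mathbb ES-(\mathbb E\sqrt S)^2\big)$$

over $S\ge0$. If $\eta=0$, then $S_\star=G_+$. This is infeasible, because $(\mathbb E\sqrt{G_+})^2\le\frac12\mathbb EG_+$. So $\eta>0$ and the constraint is active.

Put $\theta=\mathbb E\sqrt{S_\star}>0$. Comparing $S_\star$ with $(1-\epsilon)S_\star+\epsilon S$ and letting $\epsilon\to0$ shows that it also minimizes

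$$\mathbb E\big[\tfrac12(S-G)^2+\eta\delta_\star S-2\eta\theta\sqrt S\big].$$

Pointwise minimization gives a), with $\beta=\eta\delta_\star$ and $v=\delta_\star\sqrt{S_\star}/\theta$. In particular, $S_\star$ is a smooth function of $G$ with derivative in $(0,1)$.

Write $k_\star=S_\star-G=\beta(1/v-1)$. Since $S_\star$ is a projection onto a cone,

$$\mathbb Ek_\star S_\star=0,\qquad \mathbb Ek_\star S\ge0\quad\text{for }S\in\mathcal C_{\delta_\star}.\tag{5}$$

*A reference point.* Let $\alpha_0=0.612$ and $\beta_0=0.39$, and define $v_0>0$ by $G=\alpha_0v_0^2+\beta_0(1-1/v_0)$. Put $m_p=\mathbb Ev_0^p$. With $x(u)=\alpha_0e^{2u}+\beta_0(1-e^{-u})$,

$$m_p=\int_{\mathbb R} f_p(u)\,du,\qquad f_p(u)=(2\pi)^{-1/2}e^{pu}e^{-x(u)^2/2}x'(u).$$

The sums $\frac18\sum_{l=-21}^{8}f_p(l/8)$ give

$$m_1\approx0.72489,\qquad m_2\approx0.72477,\qquad m_4\approx1.19833.\tag{6}$$

We claim that each error is below $2\cdot10^{-5}$. Let $|\mathrm{Im}\,u|\le1/3$ and $z=e^{\mathrm{Re}\,u}$. Expanding the square gives$$\mathrm{Re}\,x(u)^2\ge0.08z^4+0.04z^{-2}-0.31,$$

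and therefore

$$|f_p(u)|\le(0.58z^{p+2}+0.19z^{p-1})\,e^{-0.04z^4-0.02z^{-2}}.$$

For $p=1,2,4$, the integral of this bound against $dz/z$ is below $20$. By [21, Thm. 5.1], the infinite trapezoidal sum with step $1/8$ has error at most $40/(e^{16\pi/3}-1)<3\cdot10^{-6}$. The omitted terms decay doubly exponentially and total less than $10^{-6}$. This proves the claim.

Set $S_0=\alpha_0v_0^2$ and $k_0=S_0-G=\beta_0(1/v_0-1)$. From (6), $m_1>m_2$ and

$$\mathbb ES_0>0.4435,\qquad 0.44881<\mathbb ES_0^2<0.44884,\qquad \mathbb Ek_0S_0=\alpha_0\beta_0(m_1-m_2)<4\cdot10^{-5}.$$

For $S\in\mathcal C_\delta$, the Cauchy–Schwarz inequality gives $\mathbb E(S/v_0)\ge(\mathbb E\sqrt S)^2/m_1$. Thus

$$\mathbb Ek_0S\ge-\beta_0(1-\delta/m_1)\,\mathbb ES.\tag{7}$$

*Location of $\delta_\star$.* At $\delta=m_1$, (7) says that $\mathbb EGS\le\mathbb ES_0S$ on the cone. Hence $\Delta(m_1)\le\mathbb ES_0^2<2m_1-1$, and $\delta_\star<m_1\le0.72491$.

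Since $m_1^2/m_2>m_1>\delta_\star$, we have $S_0\in\mathcal C_{\delta_\star}$. It follows that

$$2\delta_\star-1\ge1-\mathbb Ek_0^2=\mathbb ES_0^2-2\,\mathbb Ek_0S_0>0.44873,$$

so $\delta_\star>0.72436$.

*Part b).* Suppose that $\mathbb ES_\star\le0.43$. By (5) and (7),

$$\mathbb E(S_\star-S_0)^2=\mathbb E(k_\star-k_0)(S_\star-S_0)\le0.39\cdot0.00076\cdot0.43+4\cdot10^{-5}<0.013^2 .$$

This contradicts $\mathbb ES_0>0.4435$. Hence $\mathbb ES_\star>0.43$, and

$$\mathbb ES_\star^{1/2}=(\delta_\star\mathbb ES_\star)^{1/2}>0.558.$$

Next choose $c\ge0$ so that $Q=(G-c)_+$ satisfies $\mathbb EQ^2=\mathbb ES_\star^2$. Because $S_\star>0$ and $0<S_\star'<1$, the difference $S_\star-Q$ changes sign once, from positive to negative, at some point $x_0$. By convexity and the monotonicity of $S_\star$,

$$S_\star^{5/2}-Q^{5/2}\le\tfrac54\sqrt{S_\star}\,(S_\star^2-Q^2)\le\tfrac54\sqrt{S_\star(x_0)}\,(S_\star^2-Q^2).$$

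Thus $\mathbb ES_\star^{5/2}\le\mathbb EQ^{5/2}$.

The ratio $\mathbb EQ^{5/2}/\mathbb EQ^2$ is the mean of $\sqrt x$ under a density proportional to $x^2e^{-x^2/2-cx}$ on $x>0$. It is largest at $c=0$, where it equals $2^{5/4}\Gamma(7/4)/\sqrt\pi<1.234$. Therefore $\mathbb ES_\star^{5/2}<1.234\cdot0.45<0.556$. ∎

## Appendix C: Diagonal Forms on a Random Subspace

Here and in Appendix D, $0<\delta<1$, $K=N-M$ and $\nu=1-\delta$. The matrix $\mathbf U\in\mathbb C^{N\times K}$ is a Haar-distributed orthonormal frame. We use three known results.

**(F1) Concentration** [22, Ch. 5]. If $F(\mathbf U)$ is $L$-Lipschitz in the Frobenius norm, then $\Pr(|F-\mathbb EF|>\epsilon)\le2e^{-cN\epsilon^2/L^2}$ for an absolute constant $c>0$.

**(F2) Gaussian comparison** [9], [11]. Let $\mathbf H\in\mathbb R^{p\times N}$, $\mathbf g\in\mathbb R^N$ and $\mathbf h\in\mathbb R^p$ be independent and standard Gaussian. For a fixed compact set $\mathcal U\subset\mathbb R^N$, let $E$ be the event that some $\mathbf u\in\mathcal U$ satisfies $\|\mathbf h\|\|\mathbf u\|\le\mathbf g^T\mathbf u$. Then

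$$\Pr(\mathcal U\cap\ker\mathbf H\ne\emptyset)\le2\Pr(E).$$

If $\mathcal U$ is convex, then also $\Pr(\mathcal U\cap\ker\mathbf H=\emptyset)\le2\Pr(E^c)$. These are the two Gaussian min-max inequalities for $\min_{\mathcal U}\|\mathbf H\mathbf u\|$.

Say that a deterministic sequence $\boldsymbol\lambda\in\mathbb R^N$ has *finite profile* $\ell$ if it is constant on a fixed number of blocks, the block proportions have positive limits, and the block values converge. The random variable $\ell$ has the limiting distribution.

**(F3) Limiting spectrum** [23], [24]. Let $\boldsymbol\lambda$ have finite profile $\ell$, let $\mathbf B\in\mathbb C^{N\times K}$ have i.i.d. $\mathcal{CN}(0,1)$ entries, and put $\mathbf Y=\mathbf B^H\boldsymbol\Lambda\mathbf B/N$. The spectral distribution of $\mathbf Y$ converges to a law $\pi$. For $\mathrm{Im}\,z>0$, the function $s(z)=\nu\int(x-z)^{-1}d\pi(x)$ is the unique solution in the upper half-plane of

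$$z=\chi(s),\qquad \chi(s)=\frac1s\Big(\delta-\mathbb E\frac1{1+s\ell}\Big).\tag{8}$$

W.h.p. all eigenvalues of $\mathbf Y$ lie in any fixed neighborhood of the support of $\pi$.

**Lemma 3:** Let $\boldsymbol\lambda$ have finite profile $\ell$.

a) Suppose that $\min\ell<0$ and $\mathbb E\,\mathrm{tr}(\mathbf U^H\boldsymbol\Lambda\mathbf U)_-=o(N)$. Then some $t>0$ satisfies $1+t\ell>0$ and $\mathbb E(1+t\ell)^{-1}=\delta$.

b) Suppose that $t>0$, $1+t\ell>0$ and $\mathbb E(1+t\ell)^{-1}<\delta$. Let $\mathbf m\in\mathbb C^N$ be deterministic, with $\|\mathbf m\|^2=\mathcal O(N)$ and

$$\liminf_N\frac1N\sum_i\frac{\lambda_i|m_i|^2}{1+t\lambda_i}>0.\tag{9}$$

Then, for some $c>0$ and all large $N$, $\boldsymbol\Lambda$ is positive definite on $\mathbb C\mathbf m+\mathrm{range}\,\mathbf U$ with probability at least $1-e^{-cN}$.

*Proof:* Take $\mathbf U$ to span the range of $\mathbf B$. W.h.p. the singular values of $\mathbf B/\sqrt N$ lie between two positive constants.

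a) The hypothesis implies that $\pi$ is supported on $[0,\infty)$. On $z<0$, the function $s(z)$ is positive, continuous and increasing, with $s(-\infty)=0$ and $-\nu\le zs(z)\le0$. As long as $s(z)<1/|\min\ell|$, equation (8) extends by continuity and gives

$$\mathbb E(1+s(z)\ell)^{-1}=\delta-zs(z)\le1.$$

Since $\min\ell$ is an atom, $s(z)$ stays bounded away from $1/|\min\ell|$. Take $t=s(0-)$.

b) On $(0,t]$, the quantity

$$s^2\chi'(s)=\nu-\mathbb E\Big(\frac{s\ell}{1+s\ell}\Big)^2$$

is decreasing. Also $\chi(0+)=-\infty$ and $\chi(t)>0$. So there are $t_0<t_1\le t$ with $\chi(t_0)=0$ and $\chi'>0$ on $(0,t_1]$.

Near these points, the local inverse of $\chi$ preserves the upper half-plane. It therefore equals $s(z)$, and it is real on the real axis. Hence the support of $\pi$ lies to the right of $\chi(t_1)>0$, and $s(0)=t_0$. By (F3), $\mathbf Y\succeq c\mathbf I$ w.h.p.

On that event, the minimum of $\mathbf x^H\boldsymbol\Lambda\mathbf x$ over $\mathbf x\in\mathbf m+\mathrm{range}\,\mathbf B$ is $\mathbf m^H\mathbf Q\mathbf m$, where

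$$\mathbf Q=\boldsymbol\Lambda-N^{-1}\boldsymbol\Lambda\mathbf B\mathbf Y^{-1}\mathbf B^H\boldsymbol\Lambda.$$

The norm of $\mathbf Q$ is bounded w.h.p. Let $\mathbf b_i^H$ be row $i$ of $\mathbf B$, and let $\mathbf Y_i$ omit its contribution to $\mathbf Y$. The Sherman–Morrison formula gives

$$Q_{ii}=\frac{\lambda_i}{1+\lambda_i\mathbf b_i^H\mathbf Y_i^{-1}\mathbf b_i/N}=\frac{\lambda_i}{1+t_0\lambda_i}+o_P(1).$$

Here we used that (F3) also applies to $\mathbf Y_i$, which is independent of $\mathbf b_i$. By exchangeability and boundedness, the same limit holds for the average of $Q_{ii}$ over each block.

The law of $\mathbf Q$ is invariant under conjugation by independent Haar unitaries on the blocks. Consequently,

$$\mathbf m^H\mathbf Q\mathbf m=\sum_i\frac{\lambda_i|m_i|^2}{1+t_0\lambda_i}+o_P(N).$$

The function $\lambda/(1+s\lambda)$ is nonincreasing in $s$. By (9), the last display is therefore at least $cN$ w.h.p.

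Now put $\mathbf J=[\mathbf m/\sqrt N,\mathbf U]$. By the Schur complement formula, $\lambda_{\min}(\mathbf J^H\boldsymbol\Lambda\mathbf J)$ exceeds a positive constant w.h.p. This eigenvalue is an $\mathcal O(1)$-Lipschitz function of $\mathbf U$, so (F1) gives the exponential bound. ∎

## Appendix D: Proof of Theorem 1

The hypothesis of Lemma 1a) survives the addition of rows to $\mathbf A$, and that of Lemma 1b) survives their removal. We may therefore take $\delta$ as close to $\delta_\star$ as we wish, on the appropriate side.

Represent $\mathcal V$ as the range of $\mathbf B\in\mathbb C^{N\times K}$, whose real and imaginary parts are independent and standard Gaussian. Set

$$\boldsymbol\Gamma=[\mathrm{Re}\,\mathbf B,-\mathrm{Im}\,\mathbf B]\in\mathbb R^{N\times2K}.$$

Then $\mathcal L=\ker\boldsymbol\Gamma^T$ and $\mathrm{Re}\,\mathcal V=\mathrm{range}\,\boldsymbol\Gamma$.

### A. Failure Below the Threshold

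*Step 1: All certificates lie in one deterministic set.* Let $\mathbf U$ span $\mathcal V$, and define

$$\Psi(\boldsymbol\lambda)=N^{-1}\mathrm{tr}(\mathbf U^H\boldsymbol\Lambda\mathbf U)_-.$$

This function is convex, and $|\Psi(\boldsymbol\lambda)-\Psi(\boldsymbol\lambda')|\le\|\boldsymbol\lambda-\boldsymbol\lambda'\|_1/N$.

If $\|\boldsymbol\lambda\|_\infty\le1/\epsilon$, then $\Psi(\boldsymbol\lambda)$ is $2/(\epsilon\sqrt N)$-Lipschitz in $\mathbf U$. By (F1), it differs from its mean by more than $\epsilon$ with probability at most $2e^{-c\epsilon^4N^2}$.

Any $\boldsymbol\lambda$ with $\|\boldsymbol\lambda\|^2=N$ can be clipped at $\pm1/\epsilon$ and rounded toward zero to multiples of $\epsilon$. The $\ell_1$ error is at most $2\epsilon N$, and there are at most $(2\epsilon^{-2}+1)^N$ possible outcomes. A union bound gives a sequence $\epsilon_N\to0$ such that w.h.p.

$$\sup_{\|\boldsymbol\lambda\|^2=N}|\Psi(\boldsymbol\lambda)-\mathbb E\Psi(\boldsymbol\lambda)|\le\epsilon_N.$$

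On this event, every normalized $\boldsymbol\lambda$ with $\boldsymbol\Lambda\succeq\mathbf 0$ on $\mathcal V$ belongs to

$$\mathcal T_N=\{\boldsymbol\lambda:\|\boldsymbol\lambda\|^2=N,\ \mathbb E\Psi(\boldsymbol\lambda)\le\epsilon_N\}.$$

*Step 2: The subspace $\mathcal L$ misses this set.* Since $\delta<\delta_\star$, we have $1-\Delta(\delta)<2\nu$. Add a small constant to the projection of $G$ onto $\mathcal C_\delta$, and approximate the result by a step function. This gives a step function $S\ge0$ with finitely many values such that

$$(\mathbb E\sqrt S)^2>\delta\,\mathbb ES,\qquad\mathbb E(G-S)^2<2\nu.\tag{10}$$

Let $g_1,g_2,\dots$ be independent copies of $G$. We claim that almost surely

$$\liminf_N\ \min_{\boldsymbol\lambda\in\mathcal T_N}N^{-1}\boldsymbol\lambda^TS(\mathbf g)\ge0.\tag{11}$$

Suppose not, and take a violating subsequence. Average each $\boldsymbol\lambda$ over the level sets of $S(\mathbf g)$. This preserves $\boldsymbol\lambda^TS(\mathbf g)$. It does not increase $\mathbb E\Psi$, which is convex and invariant under permutations.

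The level sets have positive limiting proportions, so the averaged values are bounded. A further subsequence has a finite profile $\ell$ with $\mathbb E\ell S<0$. Lemma 3a) and the Cauchy–Schwarz inequality now give

$$(\mathbb E\sqrt S)^2\le\mathbb E\frac1{1+t\ell}\cdot\mathbb E[(1+t\ell)S]<\delta\,\mathbb ES.$$

This contradicts (10) and proves (11).

By (11), uniformly over $\boldsymbol\lambda\in\mathcal T_N$,

$$-N^{-1}\mathbf g^T\boldsymbol\lambda\le N^{-1/2}\|S(\mathbf g)-\mathbf g\|+o(1).$$

By (10), the right side tends to a limit below $\sqrt{2\nu}$. Apply (F2) with $\mathbf H=\boldsymbol\Gamma^T$ and with $-\mathbf g$ in place of $\mathbf g$. Since $\|\mathbf h\|^2/N\to2\nu$, w.h.p. $\mathcal L\cap\mathcal T_N=\emptyset$. Lemma 1b) proves part b) of the theorem.

### B. Exactness Above the Threshold

*Step 1: Choice of a profile.* By (3) and (5),

$$\mathbb Ek_\star^2=-\mathbb Ek_\star G=2(1-\delta_\star).$$

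Put $a=\nu/(1-\delta_\star)<1$. Since $\mathbb Ek_\star=\mathbb ES_\star>0$, there is a unique $b>0$ for which $k=ak_\star+b$ has $\mathbb Ek^2=2\nu$. As $\delta\downarrow\delta_\star$, we have $a\to1$ and $b\to0$.

Set $S=G+k$ and $t=1/(a\beta)$. Then

$$\mathbb ES^2=\mathbb ESG=1-2\nu,\qquad 1+tk=1/v+tb.\tag{12}$$

For $\delta$ close enough to $\delta_\star$, we claim that

$$\mathbb E\frac1{1+tk}<\delta,\qquad\mathbb E\frac{k\,(S^2+1)}{1+tk}>0.\tag{13}$$

The first expectation is below $\mathbb Ev=\delta_\star$. As $\delta\downarrow\delta_\star$, the second tends by dominated convergence to

$$\beta\,\mathbb E(1-v)(S_\star^2+1)=\beta\big(\delta_\star-\mathbb EvS_\star^2\big)=\beta\delta_\star\Big(1-\frac{\mathbb ES_\star^{5/2}}{\mathbb ES_\star^{1/2}}\Big).$$

This is positive by Lemma 2b). Fix such a $\delta$, also close enough that $b<a\beta$.

*Step 2: Construction of the certificate.* As a function of $G$, $S$ has derivative in $(1-a,1)$. Define $\psi$ by $\psi(S(x))=-k(x)$. Its derivative is positive and bounded, with $\psi(-\infty)=-\infty$ and $\psi(+\infty)=a\beta-b>0$. An antiderivative $\phi$ is therefore strictly convex and coercive. Define

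$$F(\mathbf u)=\frac1N\sum_i\phi(u_i),\qquad \hat{\boldsymbol\xi}=\arg\min_{\boldsymbol\xi}F(\boldsymbol\Gamma\boldsymbol\xi),\qquad\hat{\mathbf u}=\boldsymbol\Gamma\hat{\boldsymbol\xi},\qquad\boldsymbol\lambda=-\psi(\hat{\mathbf u}).$$

Stationarity gives $\boldsymbol\Gamma^T\boldsymbol\lambda=\mathbf 0$, so $\boldsymbol\lambda\in\mathcal L$ exactly. It remains to show that $\boldsymbol\Lambda\succ\mathbf 0$ on $\mathcal V$ w.h.p.

*Step 3: The law of the minimizer.* We show that, in probability,

$$W_2\big(\text{empirical law of }\hat{\mathbf u},\ \text{law of }S\big)\to0,\qquad\|\hat{\boldsymbol\xi}\|\to1.\tag{14}$$

Write $\langle\cdot,\cdot\rangle_N$ for the inner product divided by $N$, with norm $\|\cdot\|_N$. The range of $\boldsymbol\Gamma$ is distributed as the kernel of a Gaussian matrix with $N-2K$ rows.

In the notation of (F2), let $\mathbf u^\circ=S(\mathbf g)$, so that $\psi(\mathbf u^\circ)=\mathbf g-\mathbf u^\circ$. By (12), the three quantities $\|\mathbf h\|^2/N$, $\|\mathbf u^\circ\|_N^2$ and $\langle\mathbf g,\mathbf u^\circ\rangle_N$ all tend to $1-2\nu$. Define the nonnegative function

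$$D(\mathbf u)=F(\mathbf u)-F(\mathbf u^\circ)-\langle\mathbf g-\mathbf u^\circ,\mathbf u-\mathbf u^\circ\rangle_N.$$

Uniformly over $\mathbf u$ with $\|\mathbf u\|_N\le2$ and $\|\mathbf h\|\|\mathbf u\|\le\mathbf g^T\mathbf u$,

$$F(\mathbf u)-\mathbb E\phi(S)\ge D(\mathbf u)+\big(\|\mathbf u^\circ\|_N\|\mathbf u\|_N-\langle\mathbf u^\circ,\mathbf u\rangle_N\big)-o_P(1).$$

If the bracket is small, then $\mathbf u$ is close to a nonnegative multiple of $\mathbf u^\circ$. If $D(\mathbf u)$ is also small, strict convexity forces that multiple to be near one. Hence, for each small $\epsilon>0$, there is $\eta>0$ with the following property. W.h.p., every such $\mathbf u$ in the convex set

$$\mathcal U=\{\mathbf u:\|\mathbf u\|_N\le2,\ F(\mathbf u)\le\mathbb E\phi(S)+\eta\}$$

has empirical law at $W_2$ distance less than $\epsilon$ from the law of $S$.

By the first part of (F2), w.h.p. the range of $\boldsymbol\Gamma$ misses the compact subset of $\mathcal U$ where this distance is at least $\epsilon$.

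On the other hand, for small fixed $\eta'>0$, the vector $\mathbf u^\circ+\eta'\mathbf g$ w.h.p. lies in $\mathcal U$ and satisfies $\|\mathbf h\|\|\mathbf u\|<\mathbf g^T\mathbf u$. By the second part of (F2), the range of $\boldsymbol\Gamma$ meets $\mathcal U$ w.h.p.

So the minimizer of $F$ over this range, restricted to $\|\mathbf u\|_N\le2$, has the required law to within $\epsilon$. It is interior to the ball and therefore equals $\hat{\mathbf u}$. This proves the first limit in (14).

The vector $\hat{\mathbf u}$ depends only on the range of $\boldsymbol\Gamma$. By rotational invariance and the inverse Wishart formula, $\|\hat{\mathbf u}\|^2/\|\hat{\boldsymbol\xi}\|^2$ is chi-squared with $N-2K+1$ degrees of freedom. Together with (12), this proves the second limit.

*Step 4: Conditioning on the minimizer.* Unitary transformations of $\mathbb C^K\simeq\mathbb R^{2K}$ preserve the law of $\mathbf B$ and act transitively on spheres. They leave $\mathcal V$ and $\boldsymbol\lambda$ unchanged. We may thus rotate a candidate minimizer to $(\varrho,0,\dots,0)$.

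Write $\boldsymbol\Gamma=[\mathbf g,\boldsymbol\Gamma']$, where $\mathbf g$ now denotes the first column. The stationarity equations become

$$\mathbf g^T\boldsymbol\lambda=0,\qquad\boldsymbol\Gamma'^T\boldsymbol\lambda=\mathbf 0,\qquad\boldsymbol\lambda=-\psi(\varrho\mathbf g).$$

Call $(\varrho,\mathbf g)$ *typical* if it satisfies (14) within a tolerance tending to zero. Choose the tolerance so that the minimizer is typical w.h.p.

Let $\mathbf D=\mathrm{Diag}(\psi'(\varrho\mathbf g))\succ\mathbf 0$. At typical solutions, the equations have full rank as functions of $\boldsymbol\Gamma$. Indeed, $\boldsymbol\lambda\ne\mathbf 0$, and the derivative of $\mathbf g^T\psi(\varrho\mathbf g)$ in the direction $\mathbf g$ is $\varrho\,\mathbf g^T\mathbf D\mathbf g>0$.

The stationary point is unique. Hence the coarea (Kac–Rice) formula gives, for any event $E$ determined by $\mathcal V$,

$$\Pr(E,\ \text{typical})=\int\mathbb E_0\big[\det(\boldsymbol\Gamma^T\mathbf D\boldsymbol\Gamma)\,1_E\big]\,d\omega(\varrho,\mathbf g).\tag{15}$$

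Under $\mathbb E_0$, the columns of $\boldsymbol\Gamma'$ are independent standard Gaussians in $\boldsymbol\lambda^\perp$. The measure $\omega$ does not depend on $E$. On the typical set it is proportional to

$$(\varrho/\|\boldsymbol\lambda\|)^{2K-1}e^{-\|\mathbf g\|^2/2}\,\mathrm{Dirac}(\mathbf g^T\boldsymbol\lambda)\,d\mathbf g\,d\varrho.$$

The determinant in (15) costs only a polynomial factor. By a Schur complement, for fixed $(\varrho,\mathbf g)$ it is a constant times $\det(\mathbf H^T\mathbf D_1\mathbf H)$. Here $\mathbf D_1\succeq\mathbf 0$ is fixed and $\mathbf H$ is an $N\times(2K-1)$ standard Gaussian matrix.

Diagonalize $\mathbf D_1$ and apply the Cauchy–Binet formula. The determinant becomes a nonnegative combination of squared Gaussian minors. Each squared minor is distributed as a product of independent chi-squared variables. Its second moment divided by its squared mean is

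$$\prod_{l=1}^{2K-1}\frac{l+2}{l}=K(2K+1)\le N^2.$$

By Minkowski's inequality, the $L^2$ norm of the determinant is at most $N$ times its mean. Apply the Cauchy–Schwarz inequality in (15), and use (15) again for the sure event. This gives

$$\Pr(E,\ \text{typical})\le N\sup_{\text{typical}}\ {\Pr}_0(E)^{1/2}.\tag{16}$$

*Step 5: Positivity.* Let $E$ be the event that $\boldsymbol\Lambda$ is not positive definite on $\mathcal V$. By (16), it suffices to show that $\Pr_0(E)$ is exponentially small along every sequence of typical pairs.

Under $\Pr_0$, we have $\mathbf B=[\mathbf m,\mathbf B']$ with $\mathbf m=\mathbf g+j\mathbf g'$. The vector $\mathbf g'$ is standard real Gaussian in $\boldsymbol\lambda^\perp$. The range of $\mathbf B'$ is an independent, uniformly distributed $(K-1)$-dimensional subspace of the complex hyperplane $\boldsymbol\lambda^\perp$. We can realize it as $\mathrm{range}\,\mathbf U\cap\boldsymbol\lambda^\perp$, with $\mathbf U$ Haar and independent of $\mathbf m$. Then

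$$\mathcal V\subseteq\mathbb C\mathbf m+\mathrm{range}\,\mathbf U.$$

Put $x_i=S^{-1}(\varrho g_i)$, so that $\lambda_i=k(x_i)$. The empirical law of the $x_i$ tends to that of $G$ in $W_2$.

Since $1+tk\ge tb>0$, dominated convergence provides a step function $\tilde k\le k$, with finitely many values and $1+t\tilde k\ge tb$, that still satisfies (13). The vector $\tilde{\boldsymbol\lambda}=\tilde k(\mathbf x)$ has a finite profile, and $\tilde{\boldsymbol\Lambda}\preceq\boldsymbol\Lambda$. Moreover,

$$\mathbb E_0\,\frac1N\sum_i\frac{\tilde\lambda_i(g_i^2+g_i'^2)}{1+t\tilde\lambda_i}\longrightarrow\mathbb E\frac{\tilde k\,(S^2+1)}{1+t\tilde k}>0.$$

Gaussian quadratic forms with bounded coefficients concentrate exponentially. So, outside an event of probability $e^{-cN}$, this sum exceeds half its limit and $\|\mathbf m\|^2\le3N$.

Lemma 3b) applies to $\tilde{\boldsymbol\lambda}$ and to every sequence of such vectors $\mathbf m$, including a worst-case sequence. Hence $\Pr_0(E)\le e^{-c'N}$ for large $N$. By (16), $\boldsymbol\Lambda\succ\mathbf 0$ on $\mathcal V$ w.h.p., and Lemma 1a) completes the proof. ∎

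## Appendix E: Proof of Theorem 2

Write $P=P_{1/20}$, $\mathbf d^{(r)}=\mathbf 1-\mathbf w^{(r)}$ and $q(\tau)=\mathbb E|P(1+\sqrt\tau Z)-1|^2$.

*Step 1: State evolution.* We show that, for fixed $r$, the empirical law of $\boldsymbol\zeta^{(r)}$ converges in probability to that of $1+\sqrt{\tau_r}Z$, where

$$\tau_0=\sigma^2+1/\delta,\qquad\tau_{r+1}=\sigma^2+q(\tau_r)/\delta.\tag{17}$$

We include the conditioning argument of [18], [19] because the matrix here is complex.

Orthonormalize the $\mathbf d^{(r)}$ to get $\mathbf u_0,\mathbf u_1,\dots$, and the $\mathbf e^{(r)}$ to get $\mathbf v_0,\mathbf v_1,\dots$. If a vector is dependent on its predecessors, add any new orthogonal unit vector. Reveal $\mathbf A\mathbf u_0,\mathbf A^H\mathbf v_0,\mathbf A\mathbf u_1,\dots$ in this order.

At each step, the unrevealed part of $\mathbf A$ is still Gaussian. So there are standard complex Gaussian vectors $\mathbf g_l\in\mathbb C^M$ and $\mathbf h_l\in\mathbb C^N$, independent of each other and of $\mathbf n$, such that

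$$\mathbf A\mathbf d^{(r)}\simeq M^{-1/2}\Big(\sum_{l\le r}\mathbf g_l\mathbf u_l^H+\sum_{l<r}\mathbf v_l\mathbf h_l^H\Big)\mathbf d^{(r)},$$

$$\mathbf A^H\mathbf e^{(r)}\simeq M^{-1/2}\sum_{l\le r}\big(\mathbf h_l\mathbf v_l^H+\mathbf u_l\mathbf g_l^H\big)\mathbf e^{(r)}.$$

Here $\simeq$ allows an error of norm $o_P(\sqrt N)$. The errors come from projections of fresh Gaussian vectors onto finitely many previously determined directions.

We prove by induction that

$$\mathbf e^{(r)}\simeq\mathbf n+M^{-1/2}\sum_{l\le r}\mathbf g_l\mathbf u_l^H\mathbf d^{(r)},\qquad\boldsymbol\zeta^{(r)}\simeq\mathbf 1+M^{-1/2}\sum_{l\le r}\mathbf h_l\mathbf v_l^H\mathbf e^{(r)}.$$

The first relation holds at $r=0$. At any $r$, it and the law of large numbers imply

$$M^{-1/2}\sum_{l\le r}\mathbf u_l\mathbf g_l^H\mathbf e^{(r)}\simeq\mathbf d^{(r)},\qquad \frac{\|\mathbf e^{(r)}\|^2}{M}=\sigma^2+\frac{\|\mathbf d^{(r)}\|^2}{M}+o_P(1).$$

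This gives the second relation. The law of large numbers is uniform over bounded coefficients of the $\mathbf h_l$, so the claimed empirical law follows. Gaussian integration by parts then gives

$$M^{-1/2}\sum_{l\le r}\mathbf v_l\mathbf h_l^H\mathbf d^{(r+1)}\simeq-b_r\mathbf e^{(r)}.$$

The memory term cancels this vector, which proves the first relation at $r+1$.

*Step 2: A bound on $q$.* Start from $|\zeta|=\frac14\int_0^{2\pi}|\mathrm{Re}(\zeta e^{-j\theta})|\,d\theta$, and differentiate $\mathbb E|p+\sqrt\tau Z|$ at $p=1$. With $X\sim\mathcal N(0,\tau/2)$, this gives

$$\mathbb E\cos\angle(1+\sqrt\tau Z)=\int_0^{\pi/2}\cos\theta\,\Pr(|X|\le\cos\theta)\,d\theta=\mathbb E\sqrt{(1-X^2)_+}.$$

The unclipped projection therefore has mean squared error $\tau\,\mathbb Ef(\tau Y)$, where $Y\sim\mathrm{Gamma}(3/2,1)$ and

$$f(x)=\frac{1-\sqrt{(1-x)_+}}{x}.$$

The density of $\log Y$ is at most $(3/2)^{3/2}e^{-3/2}/\Gamma(3/2)<0.463$. Direct integration gives

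$$\int_0^\infty\big(f(x)-\tfrac12\big)_+\frac{dx}x=\frac{\log2}2.$$

Hence $\mathbb Ef(\tau Y)<0.661$ for every $\tau$.

Clipping matters only when $|1+\sqrt\tau Z|<1/20$, and it then increases the squared error by at most one. The probability of this event is at most $(400\tau)^{-1}e^{-0.9025/\tau}<0.002\tau$. Since $f(0+)=1/2$, we obtain

$$q(\tau)\le0.663\,\tau,\qquad q(\tau)=\big(\tfrac12+o(1)\big)\tau\quad\text{as }\tau\to0.\tag{18}$$

*Step 3: Proof of part b).* By (17) and (18), $\limsup_r\tau_r\le\sigma^2/(1-0.663/\delta)$. The second relation in (18) then shows that the upper and lower limits of $\tau_r$ both equal

$$(1+o(1))\,\frac{\sigma^2}{1-1/(2\delta)}\qquad\text{as }\sigma\to0.$$

By dominated convergence, $\mathbb E[\angle(1+\sqrt\tau Z)]^2=(\frac12+o(1))\tau$. This proves (4).

*Step 4: Proof of part a).* First we show that, for some $C\ge1$ depending only on $\delta$, w.h.p.

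$$\|\mathbf d\|^2\le C\big(\|\mathbf A\mathbf d\|^2+\|\mathrm{Re}\,\mathbf d\|_1^2/N\big)\quad\text{for all }\mathbf d\in\mathbb C^N.\tag{19}$$

It suffices to keep the first $\lfloor0.6N\rfloor$ rows of $\mathbf A$. Represent their kernel by $\mathbf B$ and $\boldsymbol\Gamma$ as in Appendix D. Then $\boldsymbol\Gamma$ has about $0.8N$ columns. The singular values of both matrices are of order $\sqrt N$ w.h.p., so $\|\mathbf d\|\le C'\|\mathrm{Re}\,\mathbf d\|$ on the kernel.

By Kashin's theorem [25, Ch. 6], w.h.p. $\|\mathbf x\|\le C''\|\mathbf x\|_1/\sqrt N$ on a uniformly random subspace whose dimension is a fixed fraction, less than one, of $N$. This proves (19) on the kernel. The component of a general $\mathbf d$ orthogonal to the kernel has norm $\mathcal O(\|\mathbf A\mathbf d\|)$, so (19) follows.

Set $\kappa=1/(2C)$ and

$$\mathbf f(\mathbf w)=\mathbf A^H(\mathbf A\mathbf w-\mathbf y)-\kappa\mathbf w.$$

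Suppose that all $|w_i|\le1$ and that $\mathbf d=\mathbf 1-\mathbf w$ has $\|\mathbf d\|\le\kappa\sqrt N$. Then $\mathrm{Re}\,d_i\ge0$ and $\|\mathrm{Re}\,\mathbf d\|_1\le\kappa N$. Thus (19) gives

$$\mathrm{Re}\langle\mathbf f(\mathbf w),\mathbf w-\mathbf 1\rangle=\|\mathbf A\mathbf d\|^2+\kappa\|\mathrm{Re}\,\mathbf d\|_1-\kappa\|\mathbf d\|^2\ge\kappa\|\mathbf d\|^2.\tag{20}$$

W.h.p. $\mathbf f$ is $L$-Lipschitz for a constant $L\ge1$. Choose

$$\gamma=\kappa/L^2,\qquad\rho=1/(1+\gamma\kappa),\qquad\mu=\gamma\rho.$$

A Stage 2 step $\mathbf w\mapsto\mathbf w^+$ is then the projection of $\mathbf w-\gamma\mathbf f(\mathbf w)$ onto the convex set $\{|w_i|\le1\text{ for all }i\}$. This map fixes $\mathbf 1$ and is $2$-Lipschitz. So if $\|\mathbf d\|\le\kappa\sqrt N/2$, then (20) applies to $\mathbf w^+$. The projection inequality gives

$$\begin{aligned}\|\mathbf d^+\|^2&\le\|\mathbf d\|^2-\|\mathbf w^+-\mathbf w\|^2-2\gamma\,\mathrm{Re}\langle\mathbf f(\mathbf w),\mathbf w^+-\mathbf 1\rangle\\&\le\|\mathbf d\|^2-\|\mathbf w^+-\mathbf w\|^2-2\gamma\kappa\|\mathbf d^+\|^2+2\gamma L\|\mathbf w^+-\mathbf w\|\|\mathbf d^+\|\\&\le\|\mathbf d\|^2-(\kappa/L)^2\|\mathbf d^+\|^2.\end{aligned}$$

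Thus every step contracts the error by a fixed factor.

Finally, when $\sigma=0$, (17) and (18) give $\tau_r\to0$. A fixed number $T$ of Stage 1 iterations therefore achieves $\|\mathbf d^{(T)}\|\le\kappa\sqrt N/2$ w.h.p. This proves part a). ∎

## References

[1] J. Tranter, N. D. Sidiropoulos, X. Fu, and A. Swami, "Fast unit-modulus least squares with applications in beamforming," *IEEE Trans. Signal Process.*, vol. 65, no. 11, 2017.

[2] Z.-Q. Luo, W.-K. Ma, A. M.-C. So, Y. Ye, and S. Zhang, "Semidefinite relaxation of quadratic optimization problems," *IEEE Signal Process. Mag.*, vol. 27, no. 3, 2010.

[3] A. S. Bandeira, N. Boumal, and A. Singer, "Tightness of the maximum likelihood semidefinite relaxation for angular synchronization," *Math. Program.*, vol. 163, 2017.

[4] Y. Zhong and N. Boumal, "Near-optimal bounds for phase synchronization," *SIAM J. Optim.*, vol. 28, 2018.

[5] M. Kisialiou and Z.-Q. Luo, "Probabilistic analysis of semidefinite relaxation for binary quadratic minimization," *SIAM J. Optim.*, vol. 20, 2010.

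[6] E. J. Candès and X. Li, "Solving quadratic equations via PhaseLift when there are about as many equations as unknowns," *Found. Comput. Math.*, vol. 14, 2014.

[7] A. Javanmard, A. Montanari, and F. Ricci-Tersenghi, "Phase transitions in semidefinite relaxations," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[8] T. Vu, R. Raich, and X. Fu, "On local linear convergence of projected gradient descent for unit-modulus least squares," arXiv:2206.10832, 2022.

[9] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Springer, 1988.

[10] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[11] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

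[12] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[13] T. Goldstein and C. Studer, "PhaseMax: Convex phase retrieval via basis pursuit," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[14] E. Subag, "Following the ground states of full-RSB spherical spin glasses," *Commun. Pure Appl. Math.*, vol. 74, 2021.

[15] M. Celentano, Z. Fan, and S. Mei, "Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization," *Ann. Statist.*, vol. 51, 2023.

[16] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Natl. Acad. Sci.*, vol. 106, 2009.

[17] A. Maleki, L. Anitori, Z. Yang, and R. G. Baraniuk, "Asymptotic analysis of complex LASSO via complex approximate message passing (CAMP)," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[18] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

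[19] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] M. Shao, Q. Li, W.-K. Ma, and A. M.-C. So, "A framework for one-bit and constant-envelope precoding over multiuser massive MISO channels," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[21] L. N. Trefethen and J. A. C. Weideman, "The exponentially convergent trapezoidal rule," *SIAM Rev.*, vol. 56, 2014.

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge Univ. Press, 2019.

[23] J. W. Silverstein and Z. D. Bai, "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *J. Multivariate Anal.*, vol. 54, 1995.

[24] C. Male, "The norm of polynomials in large random and deterministic matrices," *Probab. Theory Related Fields*, vol. 154, 2012.

[25] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.
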